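# Extreme total mass of quasi-copulas on many boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Omladič, Vuk and Zalar determined how much negative or positive mass a $d$-quasi-copula can place on one box. We determine how far such mass can be accumulated over many boxes. On the uniform grid with $n^d$ cells, the largest total negative mass is $\kappa_dn^{d-1}+O(n^{d-2})$, and we find $\kappa_d$ in every dimension. One formula covers all $d\ge4$, while the trivariate case is exceptional, with $\kappa_3=\sqrt2/3$. For $N$ arbitrary non-overlapping boxes we find the extreme mass up to a factor $1+O(d^{-1/3})$, uniformly in $N$. In particular, as $d\to\infty$, one quasi-copula can be asymptotically extremal on $N$ boxes at once if and only if $N^{1/d}=o(\sqrt d)$.

*2020 Mathematics Subject Classification.* Primary 62H05; Secondary 26B30, 06A07.

*Keywords.* Mass distribution, quasi-copula, semi-copula, variation, symmetric chain decomposition.

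## 1. Introduction

The volumes that a copula assigns to the cells of a grid are nonnegative and add up to one. For quasi-copulas, introduced by Alsina, Nelsen and Schweizer [2], only the second property survives. Pointwise bounds of families of copulas are quasi-copulas, so it is natural to ask how badly the first property can fail.

For a single box this is Open Problem 5 of the survey [3]. Dimension two was treated by Nelsen et al. [11] in 2002, dimension three by De Baets et al. [8] in 2007, and dimension four by Úbeda-Flores [17] in 2023. Belšak et al. [4] reached dimension 17. In 2025 Omladič, Vuk and Zalar [13] solved the problem in all dimensions and proposed studying semi-copulas as well.

The negative mass of a quasi-copula need not lie in one box. Its total over a grid can be unbounded as the grid is refined, which prevents some quasi-copulas from inducing signed measures [12]. The positive and negative parts of the mass on a grid also govern representations of quasi-copulas by copulas [9, 14].

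In dimension two the largest total is known. Discrete quasi-copulas correspond to the polytope of alternating sign matrices [1, 16], and the diamond matrices have the most nonzero entries (see [5]). We know of no sharp result for $d\ge3$, even asymptotically. The alternating sign hypermatrices of [6] obey conditions on every line and form a different class.

In this paper we find the sharp constant for the grid problem in every dimension, for both quasi-copulas and semi-copulas. We then allow the boxes to be arbitrary, and show that the one-box bound of [13] can be nearly attained on $d^{(1/2-o(1))d}$ boxes simultaneously.

The total negative mass is a convex function of the quasi-copula, so the symmetrization that reduces the problem in [13] to a small linear program is not available. Our examples do build on the extremal solutions of [13], which rise on every second level of a cube. The upper bounds use the symmetric chains of de Bruijn, Tengbergen and Kruyswijk [7], a packing inequality, and, for $d=3$, an explicit divergence-free vector field. Using such a field as a dual certificate is the idea behind continuous max-flow min-cut duality [15].

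Section 2 contains the statements (Theorems 1 and 2), and Section 3 gives numerical values. Section 4 introduces the examples and a local estimate. Section 5 proves three general inequalities, from which the theorems are derived in Sections 6 and 7. The remaining dimensions $d=2,3$ of Theorem 1 are settled in Section 8.

## 2. Statements of the main theorems

Let $d\ge2$, and write $|u|=u_1+\dots+u_d$, $[n]=\{1,\dots,n\}$ and $s_+=\max\{s,0\}$. A *semi-copula* is a function $Q:[0,1]^d\to[0,1]$ that is nondecreasing in each variable, vanishes when some coordinate is $0$, and equals $u_i$ when all other coordinates are $1$. It is a *quasi-copula* if, in addition, $|Q(u)-Q(v)|\le\sum_i|u_i-v_i|$. Put
$$W(u)=(|u|-d+1)_+,\qquad M(u)=\min_i u_i.$$
Semi-copulas satisfy $Q\le M$, and quasi-copulas satisfy $W\le Q\le M$.

The volume $V_f(\mathcal B)$ of a box $\mathcal B=\prod_i[a_i,b_i]$ under a function $f$ is the sum of $(-1)^{j}f(z)$ over its vertices $z$, where $j$ is the number of coordinates with $z_i=a_i$.

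The *$n$-grid* consists of the cells $\mathcal C_x=\prod_i[\frac{x_i-1}n,\frac{x_i}n]$, $x\in[n]^d$. Define
$$\nu(d,n)=\sup_Q\sum_{x\in[n]^d}\big(-V_Q(\mathcal C_x)\big)_+ ,$$
where $Q$ runs over all $d$-quasi-copulas. Let $\nu^{\rm semi}(d,n)$ be the same supremum over semi-copulas. The cell volumes add up to $1$, so the largest total positive mass is $1+\nu(d,n)$. For the same reason, the total negative mass of $Q$ is $\frac12(\operatorname{Var}_n(Q)-1)$, where
$$\operatorname{Var}_n(Q)=\sum_{x\in[n]^d}|V_Q(\mathcal C_x)|.$$
Finally, let
$$\theta_d=\frac1{(d-1)!}\sum_{j=0}^d(-1)^j\binom dj\Big(\frac d2-j\Big)_+^{d-1}.$$
This is the density at $d/2$ of a sum of $d$ independent uniform variables on $[0,1]$.

**Theorem 1.** *Fix $d\ge2$. As $n\to\infty$,*
$$\nu(d,n)=\kappa_d\,n^{d-1}+O(n^{d-2}),\qquad
\kappa_d=\begin{cases}1/4,&d=2,\\ \sqrt2/3,&d=3,\\ 2^{d-2}\theta_d/d,&d\ge4.\end{cases}$$
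*Moreover, for every $d\ge2$,*
$$\nu^{\rm semi}(d,n)=\frac{2^{d-2}\theta_d}{d}\,n^{d-1}+O(n^{d-2}).$$

The value $\kappa_2$ is the known one and is included for completeness.

**Example 1.** The quasi-copulas that we use to attain these asymptotics are staircase approximations of $\max\{W,\min\{M,\ell\}\}$, where
$$\ell(u)=\frac12\Big(|u|-2+\frac1{\sqrt2}\Big)\quad(d=3),\qquad \ell(u)=\frac2d|u|-1\quad(d\ge4).$$
The lower bound $W$ itself is far from extremal. It is affine on both sides of a hyperplane, so its negative mass on the $n$-grid is only $O(n^{d-2})$.

We turn to arbitrary boxes. For $\varepsilon\in\{+1,-1\}$ let
$$\mu_\varepsilon(d,N)=\sup\ \sum_{j=1}^N\varepsilon V_Q(\mathcal B_j),$$
where the supremum is over all $d$-quasi-copulas and all boxes $\mathcal B_1,\dots,\mathcal B_N\subseteq[0,1]^d$ with disjoint interiors.

List the coefficients $\binom{d-1}r$ with $(-1)^r=\varepsilon$ as $c_1\ge c_2\ge\cdots$, and continue the list with zeros. Put
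$$S_k=c_1+\dots+c_k,\qquad w_\varepsilon(y)=\max_{k\ge1}\frac{S_k}{k+y}\quad(y\ge0).$$

**Theorem 2.** *Let $d\ge8$, $N\ge1$ and $\Gamma_d=(1+\frac1d)(2d^2)^{1/d}$. Then*
$$\Gamma_d^{-1}\,w_\varepsilon(N^{1/d}+2)\ \le\ \frac{\mu_\varepsilon(d,N)}N\ \le\ \Gamma_d\,w_\varepsilon(N^{1/d}-1).\tag{2.1}$$
*For the lower bound, there are a quasi-copula $Q$ and $N$ congruent cubes with disjoint interiors, on each of which $\varepsilon V_Q$ is at least the left-hand side. Furthermore,*
$$\mu_\varepsilon(d,N)=\big(1+O(d^{-1/3})\big)\,N\max_{k\ge1}\frac{S_k}{k+N^{1/d}},\tag{2.2}$$
*with an absolute implied constant.*

**Corollary 1.** *Let $d\to\infty$, and let $N=N(d)$ satisfy $N^{1/d}/\sqrt d\to\tau\in[0,\infty]$. Then*
$$\mu_\varepsilon(d,N)\sim\begin{cases}\Phi(\tau)\,N\,\dfrac{2^d}{\sqrt{2\pi d}},&\tau<\infty,\\[2mm] 2^{d-2}N^{1-1/d},&\tau=\infty,\end{cases}
\qquad \Phi(\tau)=\sup_{z>0}\frac{\int_0^ze^{-t^2/2}\,dt}{z+2\tau}.$$
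*For an arbitrary sequence $N(d)$, we have $\mu_\varepsilon(d,N)\sim N\mu_\varepsilon(d,1)$ if and only if $N^{1/d}=o(\sqrt d)$.*

**Remark 1.**

1. For $d\ge7$, the exact value of $\mu_\varepsilon(d,1)$ in [13, Theorems 1 and 2] differs from $\max_kS_k/(k+1)$ by less than $1$. By (2.2), the average over $N$ boxes is obtained asymptotically by replacing $k+1$ with $k+N^{1/d}$. Our proofs do not rely on the results of [13].
2. By Theorem 1, the Lipschitz condition affects the leading constant only for $d\le3$. The proof shows why. The best boundary for the set $\{Q>t\}$ is a hyperplane $|u|=\text{const}$ through the centre of $[t,1]^d$. When $t$ grows by $1/n$, this hyperplane advances by $d/2$ grid levels. The Lipschitz condition forbids two rises on the same level, and rises on adjacent levels produce masses of opposite signs. So an advance of at least two levels is needed.

## 3. Numerical aspects of Theorems 1 and 2

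The first constants in Theorem 1 are as follows.

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $\theta_d$ | $1$ | $3/4$ | $2/3$ | $115/192$ | $11/20$ | $5887/11520$ | $151/315$ |
| quasi-copulas | $1/4$ | $\sqrt2/3$ | $2/3$ | $23/24$ | $22/15$ | $841/360$ | $1208/315$ |
| semi-copulas | $1/2$ | $1/2$ | $2/3$ | $23/24$ | $22/15$ | $841/360$ | $1208/315$ |

Estimating each cell separately by $|V_Q(\mathcal C_x)|\le2^{d-2}/n$ gives only $\kappa_d\le2^{d-3}$. Since $\theta_d\sim\sqrt{6/(\pi d)}$, that estimate is too large by a factor of order $d^{3/2}$.

The number $\Phi(\tau)$ is the limiting fraction of the one-box extreme that can be achieved on average. For $\tau>0$, the maximizing $z$ satisfies $\Phi(\tau)=e^{-z^2/2}$. Taking $z=\frac12,1,\frac32,2$ gives the following rounded values.

| $\tau$ | 0 | 0.022 | 0.205 | 0.922 | 3.420 |
|---|---|---|---|---|---|
| $\Phi(\tau)$ | 1 | 0.88 | 0.61 | 0.32 | 0.14 |

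## 4. Towards the proof of Theorems 1 and 2

In this section we introduce the family that provides all our lower bounds, and we estimate the volume of one cell. We write $\beta_r=\binom{d-1}r$, with $\beta_r=0$ unless $0\le r\le d-1$. The even-indexed $\beta_r$ add up to $2^{d-2}$, and so do the odd-indexed ones.

### 4.1. Staircases

Given $n$ and integers $s_1\le\dots\le s_k$, called *steps*, define
$$g(s)=\sum_{t=1}^k\min\{1,(s-s_t+1)_+\},\qquad
Q_g(u)=\max\Big\{W(u),\min\Big\{M(u),\frac{g(n|u|)}n\Big\}\Big\}.$$
For an integer $s$, the value $g(s)$ is the number of steps not exceeding $s$. We call a cell of the $n$-grid *free* if $W(u)\le g(n|u|)/n\le M(u)$ at all its vertices $u$.

**Proposition 1.** *The function $Q_g$ is a semi-copula, and it is a quasi-copula if the steps are distinct. On every free cell,*
$$V_{Q_g}(\mathcal C_x)=\frac1n\sum_{t=1}^k(-1)^{|x|-s_t}\beta_{|x|-s_t}.\tag{4.1}$$

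*Proof.* The boundary conditions follow from $W\le Q_g\le M$. Maxima and minima preserve monotonicity and the Lipschitz condition. The function $g$ is nondecreasing, and it is $1$-Lipschitz when the steps are distinct.

On a free cell, the step $s_t$ contributes
$$\frac1n\sum_{0\le j\le r}(-1)^j\binom dj=\frac1n(-1)^r\beta_r,\qquad r=|x|-s_t.\qquad\square$$

If all steps have the same parity, there is no cancellation in (4.1).

### 4.2. One cell

Let $f$ be a function on the vertices of a box $\mathcal B$. Denote by $F_i^+$ and $F_i^-$ the sums of its values on the upper and lower facet in direction $i$. For $p\in[0,1]^d$ put
$$\psi(p)=\min_i\min\{p_i,1-p_i\}=\tfrac12-\max_i|p_i-\tfrac12|.$$

**Proposition 2.** *If $f$ is nondecreasing in each variable, then*
$$|V_f(\mathcal B)|\le F_j^+-F_i^-\qquad\text{for all }i,j.\tag{4.2}$$
*If $f$ is a quasi-copula, $\mathcal B$ is a cell of the $n$-grid, and $\bar p_i=n2^{1-d}(F_i^+-F_i^-)$, then*
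$$|V_f(\mathcal B)|\le\frac{2^{d-1}}n\,\psi(\bar p).\tag{4.3}$$

*Proof.* The volume is a signed sum of the $2^{d-1}$ nonnegative increments of $f$ along the edges in direction $i$. Hence $|V_f(\mathcal B)|\le E_i:=F_i^+-F_i^-$. The sum $F_i^++F_i^-$ does not depend on $i$, so $F_j^+-F_i^-=(E_i+E_j)/2$. This proves (4.2).

In the second case every increment $\delta$ lies in $[0,1/n]$. Exactly half of the signs are positive, so replacing each $\delta$ by $1/n-\delta$ only changes the sign of the sum. Thus also $|V_f(\mathcal B)|\le2^{d-1}/n-E_i$, and (4.3) follows. $\square$

### 4.3. Central levels of a grid

By inclusion–exclusion, the number of $x\in[m]^d$ with $|x|=s$ is
$$\sum_{j:\,jm<s}(-1)^j\binom dj\binom{s-jm-1}{d-1}.$$
For fixed $d$ it follows that
$$\#\{x\in[m]^d:|x|=s\}=\theta_dm^{d-1}+O(m^{d-2})\qquad\text{if } s=\tfrac{dm}2+O(1).\tag{4.4}$$
We denote this count for $s=\lfloor d(m+1)/2\rfloor$ by $\omega_d(m)$.

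## 5. Basic technical results

The first result is a Sperner-type bound for the variation of a monotone function. For a single cell, the sharp bounds are due to Grabisch and Miranda [10].

**Proposition 3.** *Let $f:\{0,\dots,m\}^d\to[0,1]$ be nondecreasing in each variable. Then the sum of $|V_f|$ over the $m^d$ unit cells is at most $2^{d-1}\omega_d(m)$.*

*Proof.* By [7], the set $[m]^d$ can be partitioned into $\omega_d(m)$ chains in which each element is obtained from the previous one by increasing one coordinate by $1$. Regard such a chain as a sequence of cells. Each cell is entered through a lower facet and left through an upper facet. Choose the first entrance and the last exit arbitrarily.

By (4.2), the absolute volume of a cell is at most the sum of $f$ on its exit minus the sum of $f$ on its entrance, even where the chain turns. These bounds telescope, so each chain contributes at most $2^{d-1}$. $\square$

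The next two results concern arbitrary boxes. For $\mathcal B=\prod_i[a_i,b_i]$ write
$$h(\mathcal B)=\min_i(b_i-a_i),\qquad \alpha(\mathcal B)=\min_ib_i.$$
Averaging over all permutations, as in [13], would lead to the mean side length. For packing purposes we need a bound in terms of the shortest side.

**Proposition 4.** *For every quasi-copula $Q$, every box $\mathcal B$ and every $y\ge0$,*
$$\varepsilon V_Q(\mathcal B)\le\big(\alpha(\mathcal B)+y\,h(\mathcal B)\big)\,w_\varepsilon(y).$$

*Proof.* Assume that the first side has length $h=h(\mathcal B)$. For $0\le r\le d-1$, consider the vertices at which exactly $r$ of the last $d-1$ coordinates take their lower value. Let $U_r$ be the mean of $Q$ over those with first coordinate $b_1$, and $L_r$ the mean over those with first coordinate $a_1$. Both sequences are nonincreasing, $\delta_r:=U_r-L_r$ lies in $[0,h]$, and
$$V_Q(\mathcal B)=\sum_r(-1)^r\beta_r\delta_r=\int_0^h\sum_{r:\,\delta_r>s}(-1)^r\beta_r\,ds.\tag{5.1}$$

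Let $k(s)$ be the number of maximal runs of consecutive integers in $\{r:\delta_r>s\}$. Count the runs by their first elements and use $(\delta_r-\delta_{r-1})_+\le L_{r-1}-L_r$. This gives
$$\int_0^hk(s)\,ds=\delta_0+\sum_{r\ge1}(\delta_r-\delta_{r-1})_+\le\delta_0+L_0=U_0\le\alpha(\mathcal B).\tag{5.2}$$

Call $r$ *good* if $(-1)^r=\varepsilon$. A run without good indices contributes negatively to $\varepsilon\sum(-1)^r\beta_r$. In any other run, choose a good $r_0$ with the largest $\beta_{r_0}$. Pair every other good $r$ of the run with its neighbour $r'$ in the direction of $r_0$. These neighbours are distinct and not good, and unimodality gives
$$\beta_{r'}\ge\min\{\beta_r,\beta_{r_0}\}=\beta_r.$$
So the run contributes at most $\beta_{r_0}$.

Consequently, $\varepsilon$ times the integrand in (5.1) is at most $S_{k(s)}\le(k(s)+y)w_\varepsilon(y)$, where $S_0=0$. Integrate and apply (5.2). $\square$

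**Proposition 5.** *If $\mathcal B_1,\dots,\mathcal B_N\subseteq[0,1]^d$ are boxes with disjoint interiors, then*
$$\sum_{j=1}^N\big(\alpha(\mathcal B_j)+(N^{1/d}-1)\,h(\mathcal B_j)\big)\le\Gamma_dN.$$

*Proof.* Write $\Lambda=N^{1/d}$, $\alpha_j=\alpha(\mathcal B_j)$ and $h_j=h(\mathcal B_j)$, and put
$$\lambda_j=1-\alpha_j+h_j\le1,\qquad t_j=\frac{h_j}{1/d+\lambda_j}.$$
The cube of side $h_j$ in the top corner of $\mathcal B_j$ lies in $[1-\lambda_j,1]^d$. Integrating the function $\big(\frac1d+\max_i(1-u_i)\big)^{-d}$ over these non-overlapping cubes gives
$$\sum_jt_j^d\le\int_0^1\frac{d\,r^{d-1}}{(1/d+r)^d}\,dr\le d\log(d+1).$$
Moreover,
$$\alpha_j+(\Lambda-1)h_j=1+\tfrac1d+\big(\tfrac1d+\lambda_j\big)(\Lambda t_j-1)\le\big(1+\tfrac1d\big)\max\{1,\Lambda t_j\}.$$
By Hölder's inequality,
$$\sum_j\max\{1,\Lambda t_j\}\le N^{1-1/d}\big(N+Nd\log(d+1)\big)^{1/d}\le(2d^2)^{1/d}N.\qquad\square$$

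## 6. Final step in the proof of Theorem 1 for $d\ge4$ and for semi-copulas

In this section $d\ge2$ is fixed.

**Upper bound.** Let $Q$ be a semi-copula, and write $Q=\int_0^1\mathbf 1_{\{Q>t\}}\,dt$. Suppose that $\frac{n-m}n\le t<\frac{n-m+1}n$ with $m\in[n]$. Since $Q\le M$, the monotone function $\mathbf 1_{\{Q>t\}}$ vanishes on all cells other than the $m^d$ cells of $[\frac{n-m}n,1]^d$. Proposition 3 and (4.4) give
$$\operatorname{Var}_n(Q)\le\frac{2^{d-1}}n\sum_{m=1}^n\omega_d(m)=\frac{2^{d-1}\theta_d}d\,n^{d-1}+O(n^{d-2}).\tag{6.1}$$

**Lower bound.** Take the even steps
$$s_t=2\Big\lfloor\frac{d(n+t)}4\Big\rfloor,\qquad t=1,\dots,n.$$
For $d\ge4$ they are distinct, so $Q_g$ is a quasi-copula. For $d=2,3$ it is a semi-copula.

**Claim.** If $1\le t\le n-4$, $x\in\{t+4,\dots,n\}^d$ and $s_t\le|x|\le s_t+d-1$, then $\mathcal C_x$ is free.

*Proof of the Claim.* For all $i\in[n]$ we have $s_i\le d(n+i)/2\le(d-1)n+i$. Hence $g(n|u|)\ge nW(u)$ at every grid point. Next, $s_{t+4}=s_t+2d>|x|$. So at the vertices of $\mathcal C_x$ we have $g(n|u|)\le t+3\le nM(u)$. $\blacksquare$

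Since there is no cancellation in (4.1), the Claim yields
$$n\operatorname{Var}_n(Q_g)\ge\sum_{t=1}^{n-4}\sum_{r=0}^{d-1}\beta_r\,\#\big\{x\in\{t+4,\dots,n\}^d:|x|=s_t+r\big\}.$$
The level $s_t+r$ is within $O(1)$ of the central level $d(n+t+4)/2$ of this cube. By (4.4), the right-hand side equals
$$2^{d-1}\theta_d\sum_{t=1}^{n-4}(n-t-3)^{d-1}+O(n^{d-1})=\frac{2^{d-1}\theta_d}d\,n^d+O(n^{d-1}).$$
This matches (6.1). The negative mass is $\frac12(\operatorname{Var}_n-1)$, so Theorem 1 follows for semi-copulas, and for quasi-copulas with $d\ge4$. $\square$

## 7. Final step in the proof of Theorem 2

Write $w=w_\varepsilon$ and $\Lambda=N^{1/d}$. The function $w$ is nonincreasing, and $w(ay)\ge w(y)/a$ for $a\ge1$.

**Upper bound in (2.1).** Apply Proposition 4 with $y=\Lambda-1$ to each box, and add the results using Proposition 5.

**Lower bound in (2.1).** Put
$$m=\max\big\{3,\lceil(2d^2)^{1/d}\Lambda\rceil\big\},\qquad y=\big(1+\tfrac1d\big)m,\qquad l=\lceil m/d\rceil.$$
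Then $y\le\Gamma_d(\Lambda+2)$. Choose $k_0$ with $w(y)=S_{k_0}/(k_0+y)$. Necessarily $c_{k_0}>0$, so $k_0\le(d+1)/2$. Set $k=k_0+l-1$ and $n=k+m$. As $d\ge8$ and $m\ge3$,
$$n\le k_0+y\le\frac{d+1}2+\Big(1+\frac1d\Big)m\le\frac{d(m-1)}2.\tag{7.1}$$

Consider the $m^d$ cells $\mathcal C_x$ of the $n$-grid with $x\in\{k+1,\dots,n\}^d$. Their *depths* $dn-|x|$ are symmetrically distributed in $[0,d(m-1)]$. Hence at least $m^d/2$ of them have depth at least $d(m-1)/2$. By (7.1), $W$ vanishes on these deep cells.

The values $|x|$ of the deep cells lie in an interval of at most $dm/2\le d^2l/2$ integers. This interval is covered by $2\lceil d^2/4\rceil\le d^2$ progressions of the form
$$\{s,s+2,\dots,s+2(l-1)\}.$$
One such progression therefore contains $|x|$ for at least $m^d/(2d^2)\ge N$ deep cells. Fix it, and select $N$ of these cells.

By unimodality, $S_{k_0}=\sum_{i=0}^{k_0-1}\beta_{r_0+2i}$ for some $r_0$ with $(-1)^{r_0}=\varepsilon$. Take the $k$ distinct steps
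$$s-r_0+2j,\qquad -(k_0-1)\le j\le l-1.$$
Then $Q_g$ is a quasi-copula. The selected cells are free, because on them $W=0$ and $g\le k\le nM$. For each selected cell, all nonzero terms in (4.1) have sign $\varepsilon$, and the indices $r_0,r_0+2,\dots,r_0+2(k_0-1)$ all occur. Hence
$$\varepsilon V_{Q_g}(\mathcal C_x)\ge\frac{S_{k_0}}n\ge w(y)\ge\frac{w(\Lambda+2)}{\Gamma_d}.$$

**Proof of (2.2).** We have $\Gamma_d=1+O(\frac{\log d}d)$. It is therefore enough to show that
$$w(y+3)\ge\big(1-O(d^{-1/3})\big)w(y)$$
uniformly in $y\ge0$. We use the standard estimates for binomial coefficients near the centre,
$$c_1\sim\frac{2^d}{\sqrt{2\pi d}},\qquad c_k\ge c_1\big(1-O(k^2/d)\big).\tag{7.2}$$

Let $K=\lceil d^{1/3}\rceil$. If $w(y)$ is attained at some $k\ge K$, the same $k$ gives $w(y+3)\ge\frac K{K+3}w(y)$. Otherwise $w(y)\le c_1K/(K+y)$, and
$$w(y+3)\ge\frac{Kc_K}{K+y+3}\ge\frac{c_K}{c_1}\cdot\frac K{K+3}\,w(y).$$
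In both cases the factor is $1-O(d^{-1/3})$. This proves Theorem 2. $\square$

*Proof of Corollary 1.* By (2.2), it suffices to evaluate $w(\Lambda)$.

If $\tau=0$, choose $k$ with $\Lambda=o(k)$ and $k=o(\sqrt d)$. Then $c_1\ge w(\Lambda)\ge kc_k/(k+\Lambda)\sim c_1$ by (7.2). This is the assertion, since $\Phi(0)=1$.

For $\tau>0$ we use the de Moivre–Laplace theorem, which gives, uniformly in $k$,
$$S_k=2^{d-2}\Big(\sqrt{\tfrac2\pi}\int_0^{2k/\sqrt d}e^{-t^2/2}\,dt+o(1)\Big).$$
If $0<\tau<\infty$, the substitution $z=2k/\sqrt d$ gives the stated limit. If $\tau=\infty$, then $w(\Lambda)\le2^{d-2}/\Lambda$, and any $k$ with $\sqrt d=o(k)$ and $k=o(\Lambda)$ attains this bound asymptotically.

The ratio $\mu_\varepsilon(d,N)/(N\mu_\varepsilon(d,1))$ thus tends to $1$ for $\tau=0$, to $\Phi(\tau)<1$ for $0<\tau<\infty$, and to $0$ for $\tau=\infty$. The last assertion follows by passing to subsequences. $\square$

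## 8. The grid problem in dimensions $d\le3$

### 8.1. Lower bounds

Put
$$\rho=1/\sqrt2,\qquad\gamma=1-\rho,\qquad\sigma=1+\rho.$$
Let $\ell(u)=(|u|-c)/2$, where $c=1/2$ for $d=2$ and $c=2-\rho$ for $d=3$. Take the steps $s_t=2t+\lfloor cn\rfloor$, $t\in[n]$. Then $Q_g$ is a quasi-copula, and $g(n|u|)/n=\ell(u)+O(1/n)$ wherever $0\le\ell\le1$.

For a sufficiently large constant $a$, every cell contained in
$$\{W+a/n<\ell<M-a/n\}$$
is free, and the sum (4.1) for it contains all $\beta_r$ of one parity. Its absolute volume is then $2^{d-2}/n$. Counting these cells gives
$$\operatorname{Var}_n(Q_g)\ge2^{d-2}\operatorname{vol}\{W<\ell<M\}\,n^{d-1}-O(n^{d-2}).\tag{8.1}$$

### 8.2. Case $d=2$

The set in (8.1) is a square of area $1/2$, so $\operatorname{Var}_n(Q_g)\ge n/2-O(1)$.

Conversely, let $Q$ be any quasi-copula. Over the cells with $x_1=i$, the numbers $\bar p_2$ of Proposition 2 add up to $(2i-1)/2$. By (4.3),
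$$\operatorname{Var}_n(Q)\le\frac1n\sum_{i=1}^n\min\{2i-1,\,2n-2i+1\}=\frac n2+O(1).$$
Hence $\kappa_2=1/4$.

### 8.3. Case $d=3$

Let $Q^*=\max\{W,\min\{M,\ell\}\}$. We use the coordinates $v=\mathbf 1-u$, where $\mathbf 1=(1,1,1)$, and write $p^*(v)=(\nabla Q^*)(\mathbf 1-v)$. The standard basis vectors are $e_1,e_2,e_3$. The unit cube splits into the following six polytopes.

| Region | $Q^*$ | $p^*$ | Volume |
|---|---|---|---|
| $Z=\{\lvert v\rvert\ge\sigma\}$ | $0$ | $0$ | $((1+\gamma)^3-3\gamma^3)/6$ |
| $T=\{\lvert v\rvert\le\gamma\}$ | $1-\lvert v\rvert$ | $\mathbf 1$ | $\gamma^3/6$ |
| $R_i=\{2v_i-\lvert v\rvert\ge\gamma\}$, $i=1,2,3$ | $1-v_i$ | $e_i$ | $\rho^3/6$ each |
| $P$, the closure of the rest | $(\sigma-\lvert v\rvert)/2$ | $\frac12\mathbf 1$ | $\rho-\frac23\rho^3=\sqrt2/3$ |

By (8.1), $\operatorname{Var}_n(Q_g)\ge\frac{2\sqrt2}3n^2-O(n)$. For the matching upper bound we construct a dual certificate.

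**Proposition 6.** *There is a vector field $G$ on $[0,1]^3$, constant on each piece of a finite polyhedral partition, with the following properties.*

1. *For almost every $v$ and all $p\in[0,1]^3$,*
$$\psi(p)\le\psi(p^*(v))+G(v)\cdot(p-p^*(v)).$$
2. *The normal component of $G$ is continuous across every interface between pieces.*
3. *On each face $v_i=0$ we have $G_i=0$ almost everywhere, except that $G_1=-1$ on $T\cap\{v_1=0\}$.*

*Proof.* **Step 1: outside $P$.** Put $G=-e_1$ on $T$ and $G=-e_i$ on $R_i$. On $Z$ write $a=1-v_1-v_2$ and $b=1-v_2-v_3$, and put
$$G=\begin{cases}e_1,&a>0\text{ and }a+b>0,\\ e_2,&a<0<b,\\ e_3,&b<0\text{ and }a+b<0.\end{cases}$$
In all these regions, property 1 reads $\psi(p)\le p_i$ or $\psi(p)\le1-p_i$, so it holds.

Within $Z$, the interfaces between the pairs $(e_1,e_2)$, $(e_2,e_3)$ and $(e_1,e_3)$ have normals $(1,1,0)$, $(0,1,1)$ and $(1,2,1)$, respectively. Property 2 holds on each.

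On $Z\cap\{v_1=0\}$ we have $a+b=2-2|v|+v_3\le3-2\sigma<0$. On $v_2=0$ we have $a\ge0$, and on $v_3=0$ we have $b\ge0$. This gives property 3 on $Z$. It is immediate on $T$, and also on $R_i$, which does not meet the face $v_i=0$.

**Step 2: what is needed in $P$.** In $P$, property 1 holds as soon as $\sum_i|G_i|\le1$. We define $G$ on
$$P_0=P\cap\{v_1\ge v_2\ge v_3\}$$
and extend it to $P$ by permuting the coordinates of $v$ and $G$ simultaneously. Properties 2 and 3 then reduce to continuity of normal components inside $P_0$, together with the following conditions on its six facets:
$$\begin{aligned}
G\cdot\mathbf 1&=1&&\text{on }|v|=\sigma, &\qquad G_3&=0&&\text{on }v_3=0,\\
G\cdot\mathbf 1&=-1&&\text{on }|v|=\gamma, & G_1&=G_2&&\text{on }v_1=v_2,\\
G_1-G_2-G_3&=-1&&\text{on }v_1-v_2-v_3=\gamma, & G_2&=G_3&&\text{on }v_2=v_3.
\end{aligned}\tag{8.2}$$

**Step 3: the field on $P_0$.** The vertices of the convex polytope $P_0$ are
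$$A=(\gamma,0,0),\quad B=\tfrac\gamma2(1,1,0),\quad C=\tfrac\gamma3\mathbf 1,\quad B'=\tfrac\sigma2(1,1,0),\quad C'=\tfrac\sigma3\mathbf 1,$$
$$K=(1,\tfrac\rho2,\tfrac\rho2),\qquad L=(1,\rho,0).$$
Let $\xi=(2\rho-1)/3$. The point $X=(\sigma/3,\xi,\xi)$ lies on the edge $AK$.

The edges at $K$ are $KL$, $KA$ and $KC'$, so removing the tetrahedron $KLXC'$ leaves a convex polytope. Its facets that do not contain $B$ are $ALX$, $LXC'$, $LB'C'$ and the quadrilateral $AXC'C$. Split the quadrilateral along $XC$ and take cones with apex $B$. This divides $P_0$ into six tetrahedra, on which we define $G$ as follows, with $\lambda=\rho\sigma/(1+6\rho)<1/4$.

| No. | Tetrahedron | $G$ | Faces on $\partial P_0$ |
|---|---|---|---|
| 1 | $KLXC'$ | $(0,\frac12,\frac12)$ | $KLX,\ KLC',\ KXC'$ |
| 2 | $BALX$ | $(-\frac\sigma2,\frac\gamma2,0)$ | $ALX,\ ABL$ |
| 3 | $BLXC'$ | $(0,\lambda,\lambda)$ | none |
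| 4 | $BLB'C'$ | $(\frac12,\frac12,0)$ | $LB'C',\ BLB',\ BB'C'$ |
| 5 | $BAXC$ | $-(\frac\sigma2,\frac\gamma4,\frac\gamma4)$ | $ABC,\ AXC$ |
| 6 | $BXCC'$ | $0$ | $XCC',\ BCC'$ |

Since $\sigma+\gamma=2$, every row satisfies $\sum_i|G_i|\le1$. The boundary faces lie on the facets of $P_0$ as follows:

- $KLC'$ and $LB'C'$ lie on $|v|=\sigma$, and $ABC$ lies on $|v|=\gamma$.
- $KLX$ and $ALX$ lie on $v_1-v_2-v_3=\gamma$.
- $ABL$ and $BLB'$ lie on $v_3=0$.
- $BB'C'$ and $BCC'$ lie on $v_1=v_2$.
- $KXC'$, $AXC$ and $XCC'$ lie on $v_2=v_3$.

In each case the corresponding condition in (8.2) can be read off the table.

There are six interior faces. On $LXC'$ (between tetrahedra 1 and 3) and on $BXC'$ (between 3 and 6), both fields are tangent, because $C'-X$ is parallel to $(0,1,1)$. The same holds on $BXC$ (between 5 and 6), because $X-C=4\xi(\frac\sigma2,\frac\gamma4,\frac\gamma4)$. For the other three faces, $\rho^2=1/2$ gives the following values.

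| Face | Tetrahedra | Normal vector | Its product with $G$ on either side |
|---|---|---|---|
| $ABX$ | 2, 5 | $(1,1,-3)$ | $-\rho$ |
| $BLX$ | 2, 3 | $(1-3\rho,\ \sigma,\ 5\rho)$ | $\rho\sigma$ |
| $BLC'$ | 3, 4 | $(1-3\rho,\ \sigma,\ 13-19\rho)$ | $\gamma$ |

The last row uses $\rho\sigma(14-18\rho)=5\rho-2=\gamma(1+6\rho)$. This completes the construction. $\square$

Now let $Q$ be any $3$-quasi-copula, and let $\widetilde Q$ be its multilinear interpolation on the $n$-grid. The partial derivatives of $\widetilde Q$ lie in $[0,1]$, and the mean of $\nabla\widetilde Q$ over a cell is the vector $\bar p$ of Proposition 2. Put
$$D(v)=\widetilde Q(\mathbf 1-v)-Q^*(\mathbf 1-v).$$
The function $D$ is Lipschitz and vanishes on the faces $v_i=1$. Interpolation preserves the inequality $Q(u)\ge|u|-2$, so $D\ge0$ on $T$. Apply the divergence theorem on each piece of the partition. By properties 2 and 3,
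$$\int_{[0,1]^3}G\cdot\nabla D=\int_{T\cap\{v_1=0\}}D\ \ge0.\tag{8.3}$$

On all but $O(n^2)$ cells, both $G$ and $p^*$ are constant. On such a cell the mean of $\nabla D$ is $p^*-\bar p$. Property 1 therefore bounds $\psi(\bar p)$ by the mean of $\psi(p^*)-G\cdot\nabla D$ over the cell. On the exceptional cells both quantities are bounded by an absolute constant.

The function $\psi(p^*)$ equals $1/2$ on $P$ and $0$ elsewhere. Hence (4.3) and (8.3) give, uniformly in $Q$,
$$\operatorname{Var}_n(Q)\le4n^2\int_{[0,1]^3}\big(\psi(p^*)-G\cdot\nabla D\big)+O(n)\le2n^2\operatorname{vol}(P)+O(n)=\frac{2\sqrt2}3n^2+O(n).$$
Thus $\kappa_3=\sqrt2/3$, and the proof of Theorem 1 is complete. $\square$

## 9. Concluding remarks and future research

The one-box extremes of [13] can be repeated, with a vanishing relative loss, on superexponentially many boxes. Beyond the threshold $N^{1/d}\asymp\sqrt d$, the total grows like $N^{1-1/d}$. On fine uniform grids, the leading constant is determined by monotonicity and the bound $Q\le M$ alone when $d\ge4$.

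Both main results are asymptotic, and three questions remain open.

1. The exact value of $\nu(d,n)$ for $d\ge3$ is not known.
2. For fixed $d\ge8$ and $N\to\infty$, Theorem 2 locates the coefficient of $N^{1-1/d}$ only between $2^{d-2}/\Gamma_d$ and $2^{d-2}\Gamma_d$.
3. We do not know whether every asymptotically extremal sequence in Theorem 1 converges to the function in Example 1.
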